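# A 5/4 bound on the integrality gap of 2EC in all graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the standard linear programming relaxation of the problem of finding a minimum size 2-edge-connected spanning subgraph (2EC) of an unweighted graph. Boyd, Fu and Sun showed that its integrality gap is at least $\frac87$, and that it is at most $\frac54$ for subcubic graphs. For general graphs the best published upper bound is $\frac43$, due to Sebő and Vygen. We remove the degree restriction: every bridgeless multigraph with at least three nodes has a 2-edge-connected spanning subgraph with at most $\frac54 OPT_{LP}-\frac34$ edges. The proof rounds an arbitrary LP solution to a half-integral vector with no short subtours, without increasing its value. It then shows that the odd cycles of this vector are paid for by the nodes around them.

*Keywords:* minimum 2-edge-connected subgraph problem, integrality gap, half-integral rounding, obliged edges

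## 1. Introduction

Let $G=(V,E)$ be an unweighted bridgeless multigraph with $n$ nodes. The problem $2EC(G)$ asks for a 2-edge-connected spanning subgraph of $G$ with as few edges as possible. It is a basic NP-hard problem of network design. Its usual lower bound is the linear programming (LP) relaxation requiring value at least 2 across every cut. The *integrality gap* $\alpha^{2EC}$ is the supremum, over all $G$, of the ratio between the integer optimum and the LP optimum.

Boyd, Fu and Sun [5] proved that this ratio is at most $\frac54$ on subcubic graphs, and gave subcubic examples on which it tends to $\frac87$. Their computations suggested that subcubic graphs are the worst case. If so, their upper bound should hold in every graph. To our knowledge, however, the general bound has remained at the $\frac43$ of Sebő and Vygen [15].

In this paper we prove that $\alpha^{2EC}\le\frac54$, with no assumption on the degrees or on the form of the LP solution. We do not determine $\alpha^{2EC}$, and we do not reach the value $\frac65$ conjectured in [1] for the weighted problem. We make no claim about running time.

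Approximation algorithms with ratio $\frac54$ or better do not give this result. They start from a subgraph of minimum degree two, and the smallest such subgraph can have more edges than the LP optimum. For example, subdivide the three edges joining the triangles of a prism. The resulting graph has nine nodes and LP value 9, but no 2-factor. The main task is to pay for such parity obstructions while also paying for connectivity.

In Section 2 we reduce to graphs without small separations. In Section 3 we round the LP solution to a half-integral vector. In Section 4 we turn this vector into a spanning subgraph whose blocks pay for their own edges. In Section 5 we join the blocks. Section 6 contains the main theorem and its corollaries, including one for obliged edges.

### 1.1. Literature review on $2EC(G)$

Khuller and Vishkin [12] gave a $\frac32$-approximation algorithm. Cheriyan, Sebő and Szigeti [6] obtained $\frac{17}{12}$ and Sebő and Vygen [15] obtained $\frac43$, both relative to the LP. Relative to the integer optimum, the ratio $\frac43$ of [10] was improved to $\frac{118}{89}+\varepsilon$ [9], to $\frac54$ [4], and recently to $\frac{59}{48}+\varepsilon$ [11]. For cubic graphs, Legault [13] and Chu and Fujita [7] proved bounds of $\frac76$. Alimi and Mömke [2] gave an LP-relative $\frac32$-approximation for the related matching augmentation problem.

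Several of our tools come from this work. Forcing an edge on each side of a 2-cut is used in [5]. Contractible subgraphs, the exclusion of 2-node cuts, credits and shortcuts are used in [4, 9, 10, 11]. Asking for an ear between two prescribed classes of edges is an idea from [2]. The odd cycles of fractional matchings go back to Balinski [3], and were rounded for the 1,2-TSP in [14]. Triangle constraints for 2-matchings were studied in [8]. We prove everything that the upper bound needs.

### 1.2. Notation and background

Graphs are connected and loopless. For $S\subseteq V$, let $\delta(S)$ be the set of edges leaving $S$ and $E[S]$ the set of edges inside $S$. We write $x(F)=\sum_{e\in F}x_e$. The relaxation $LP(G)$ is

$$\text{minimize } x(E)\quad\text{subject to}\quad x(\delta(S))\ge2\ \ (\emptyset\ne S\subsetneq V),\qquad 0\le x\le1,$$

and its value is $OPT_{LP}(G)$. We call $x\ge0$ *feasible* if it satisfies the cut constraints; the upper bounds are not required. Summing over single nodes gives $x(E)\ge n$.

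A *solution* is a 2-edge-connected spanning multigraph made of copies of edges of $G$, and $OPT(G)$ is the least size of one. If $G$ is bridgeless, some optimal solution repeats no edge. Indeed, if deleting a second copy of $e$ makes $e$ a bridge, we can add another edge across that cut instead.

A *block* is a component with at least one edge of the graph obtained by deleting all bridges. For a connected graph $K$, let $\gamma(K)=|E(K)|-|V(K)|+1$. We use the identity

$$z(\delta(S))+z(\delta(T))=z(\delta(S\setminus T))+z(\delta(T\setminus S))+2z(D),\tag{1}$$

where $D$ is the set of edges from $S\cap T$ to the complement of $S\cup T$.

Our goal is to prove, for $n\ge3$ and every feasible $x$, that

$$OPT(G)\le\tfrac54x(E)-\tfrac34.\tag{2}$$

For $n=2$ this holds with $\frac12$ in place of $\frac34$. *In Sections 2–5, $(G,x)$ is a counterexample to (2) with as few nodes as possible.*

## 2. Removing small separations

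**Lemma 1.** *Let $u,v$ be nodes of a graph, and let $y\ge0$ satisfy $y(\delta(S))\ge2$ for every nonempty $S$ avoiding $u$ and $v$. Then at most one cut separating $u$ from $v$ has value less than 1.*

*Proof.* Otherwise the symmetric difference of the two shores containing $u$ avoids $u$ and $v$, and its cut has value less than 2. □

**Lemma 2.** *We may assume the following.*

(a) *$G$ is simple and 2-connected, $n\ge5$, and $x\le1$.*

(b) *No set of at most two nodes separates two sets of at least two nodes each.*

(c) *Every cycle $C$ with at most $n-2$ nodes satisfies $x(E[V(C)])<\frac45|V(C)|$.*

*Proof.* (a) Merge parallel edges, adding their values. If $G$ has a cut node, it is the union of two smaller graphs on which $x$ is feasible. Their solutions together have at most $\frac54x(E)-1$ edges. So $G$ is 2-connected. It is not Hamiltonian, so $n\ge5$.

Suppose $x_{uv}>1$. By Lemma 1, at most one $u$–$v$ cut of $G-uv$ has a value $a<1$. Lower $x_{uv}$ to 1 and, if that cut exists, raise one of its edges by $1-a$. This keeps $x$ feasible, does not increase $x(E)$, and creates no new value above 1.

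(b) Suppose $G$ is the union of edge-disjoint graphs $G_1,G_2$ that share only the nodes $u,v$ and have at least four nodes each. Let $L_i=x(E(G_i))$, and let $a_i$ be the minimum value of a $u$–$v$ cut in $G_i$. We may assume $a_1\ge a_2$. Put $\varepsilon=\max(0,1-a_2)$. Since $a_1+a_2\ge2$, we have $a_1\ge1+\varepsilon$.

Form $G_i'$ by adding to $G_i$ a $u$–$v$ path with two edges of value 1. This gives a feasible vector on $G_1'$. By Lemma 1, it gives one on $G_2'$ after one edge is raised by $\varepsilon$. Both graphs are bridgeless and smaller than $G$. Writing $OPT(G_i')=b_i+2$, we get

$$b_1\le\tfrac54L_1-\tfrac14,\qquad b_2\le\tfrac54(L_2+\varepsilon)-\tfrac14.$$

Optimal solutions without repeated edges use the added paths. Deleting these paths and taking the union gives $OPT(G)\le b_1+b_2$.

Next add to $G_1$ a new edge $uv$ of value $1-\varepsilon$. The vector is feasible, so this graph has an optimal solution $H$ without repeated edges and of size $g\le\frac54(L_1+1-\varepsilon)-\frac34$. If $g>b_1$, then $b_1+b_2\le g-1+b_2\le\frac54x(E)-\frac34$.

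If $g\le b_1$, then $H$ avoids the new edge, since otherwise subdividing it would solve $G_1'$ with fewer than $b_1+2$ edges. Combine $H$ with a solution of $G_2$ with $u$ and $v$ identified. This gives $OPT(G)\le b_1+\frac54L_2-\frac34$. Either case contradicts the choice of $G$.

(c) Otherwise contract $C$, apply (2), and add the edges of $C$. □

## 3. Rounding the LP solution to strands and rings

Put $\xi=x(E)-n$. Add to $G$ a node $r$, joined to every node by two parallel edges. Some nodes $h\in V$ will be declared *hubs*, each with an integer capacity $b_h\ge3$. The other nodes of $V$ are *ordinary*. A nonempty set of at most four ordinary nodes is *small*. A vector $z$ with entries in $[0,1]$ on the enlarged graph is *admissible* if

$$z(\delta(v))=2\ \ (v\text{ ordinary}),\qquad 2\le z(\delta(h))\le b_h\ \ (h\text{ a hub}),\qquad z(\delta(S))\ge2\ \ (S\text{ small}).$$

In this section the *degree* of $v$ is $z(\delta(v))$.

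**Lemma 3.** *When there are no hubs, some admissible $z$ has $z(\delta(r))\le2\xi$.*

*Proof.* Treat the two edges between $r$ and $v$ as one edge $rv$ without an upper bound. Consider the vectors $z\ge0$ that are at most 1 on $E$, satisfy the constraints for small sets, and have $z(\delta(r))\le2\xi$ and $z(\delta(v))\le2+2z_{rv}$ for all $v\in V$. One such vector extends $x$ by $z_{rv}=x(\delta(v))-2$. Choose one minimizing the sum of the degrees in $V$.

Suppose $v$ has degree above 2, so that $z_{rv}>0$. By (1), the small sets that contain $v$ and have cut value 2 form a chain. If the chain is nonempty, its least member $S$ contains a node $u$ with $z_{uv}>0$, since $z(\delta(v))>z(\delta(S))$. If it is empty, take any $u\in V$ with $z_{uv}>0$; if there is none, we can simply decrease $z_{rv}$.

Decrease $z_{uv}$ and $z_{rv}$, and increase $z_{ru}$, by the same sufficiently small amount. Only the cuts of sets containing $v$ but not $u$ go down, so all constraints still hold. This contradicts the choice of $z$. □

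### 3.1. Atoms

Let $z$ be admissible, and let $E_0$ be a set of edges containing its support. We ignore edges of value zero when listing the edges of a cut. A set $A$ of ordinary nodes is an *atom* if $z(\delta(A))=2$ and $\delta(A)$ can be partitioned into *bundles* of value at most 1 with the following property. For any two edges from different bundles, their ends in $A$ are joined by a Hamiltonian path of $A$ in $E_0$. Every ordinary node is an atom, with single edges as bundles. Bundles may be united as long as their value stays at most 1.

**Lemma 4.** (a) *If the edges between disjoint atoms $A$ and $A'$ form a bundle of $A$ of value 1, then $A\cup A'$ is an atom.*

(b) *Every small set $S$ with $z(\delta(S))=2$ is an atom.*

*Proof.* (a) Take as bundles the remaining edges of $\delta(A)$ and the remaining edges of $\delta(A')$. Let $e$ belong to the first and $f$ to the second. The bundle of $A'$ containing $f$ cannot contain all edges between $A$ and $A'$, so it misses one of them, say $g$. Concatenate the paths for $e,g$ and for $g,f$.

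(b) We use induction on $|S|\ge2$. Let $\beta_v$ be the value of the edges of $\delta(S)$ at $v$. Since $2\le z(\delta(S-v))=4-2\beta_v$, we have $\beta_v\le1$. If some $v$ has only one neighbour in the graph $(S,E_0\cap E[S])$, then $\beta_v=1$, the set $S-v$ is an atom, and (a) applies. If this graph is complete, group $\delta(S)$ by ends in $S$.

Otherwise it is a 4-cycle $p\,u\,q\,v$, possibly with the chord $uv$. Then $\beta_p+\beta_q-\beta_u-\beta_v=2z_{uv}\ge0$, so $\beta_u+\beta_v\le1$. The edges at $u$ and $v$ form one bundle. Those at $p$ and $q$ form two bundles if the chord is present, and one bundle of value 1 otherwise. □

Suppose the ordinary nodes are partitioned into atoms. Call an edge *outer* if it does not lie inside an atom. Let $y$ have entries in $[0,1]$ on the outer edges of the support, value 2 on each $\delta(A)$, and value at most 1 on each bundle. On $\delta(A)$, the vector $y$ lies in the base polytope of a rank two matroid. It is therefore a convex combination of pairs of edges from different bundles.

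We *extend* $y$ to the inside of $A$ by the same combination of Hamiltonian paths. Ordinary nodes then have degree 2, and every nonempty subset of an atom has cut value at least 2. By (1), if $S$ meets an atom $A$ without containing it, then replacing $S$ by $S\setminus A$ does not increase its cut value. Hence:

(∗) *A minimal small set violating its constraint in the extension is a union of atoms.*

Edges of value 1 are called *whole edges*, and edges of value $\frac12$ are *half-edges*.

**Lemma 5.** *Let $z_0$ be admissible with support $E_0$. There are an admissible $z$ with support in $E_0$ and $z(\delta(r))\le z_0(\delta(r))$, and a partition of the ordinary nodes into atoms, such that:*

(i) *No union of two or more of the atoms is an atom.*

(ii) *Each atom has two bundles, called its* sides. *A side is either a whole edge or a pair of half-edges, called a* corner. *A one-node atom has a whole edge.*

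(iii) *All edges at $r$ and at hubs are whole, except that a hub of degree 2 or $b_h$ may have one pair of half-edges, also called a corner.*

(iv) *The outer half-edges join the corners into disjoint odd cycles, called* rings.

*Proof.* Among the vectors meeting the first two requirements, and their partitions, choose one with the fewest atoms. Use single edges as bundles for one-node atoms. Minimize $y(\delta(r))$ over the vectors $y$ above that also satisfy the constraints for hubs and for small unions of atoms. Let $z$ extend an optimal vertex $y$. It is admissible by (∗), and the same sets are atoms for it. So (i) holds. By Lemma 4(b), no constraint for a union of two or more atoms is tight.

Form the following groups of edges: each bundle of value 1, the union of the other bundles of each atom, and $\delta(h)$ for each hub with a tight constraint. Each group has integer value, so it contains either no fractional edge or at least two. Each edge lies in at most two groups.

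Since $y$ is a vertex, the equations of the groups determine its fractional entries. So there are at most as many fractional edges as groups containing them. It follows that each such group has exactly two fractional edges, and each fractional edge lies in two groups. The fractional edges thus join these groups into cycles. An even cycle would allow a perturbation of $y$, so the cycles are odd and their values are $\frac12$. This gives (ii)–(iv). □

By (i) and Lemma 4, such a partition has two further properties.

**(R1)** A small union of two or more atoms has cut value greater than 2.

**(R2)** If both half-edges of a corner of an atom $A$ end in the same atom $A'$, then the other side of $A$ also has an edge to $A'$.

### 3.2. Choosing the hubs

**Lemma 6.** *The hubs and capacities can be chosen so that $\sum_h(b_h-2)\le2\xi$ and some admissible $z$ has $z(\delta(r))=0$.*

*Proof.* We maintain $z(\delta(r))+\sum_h(b_h-2)\le2\xi$, starting from Lemma 3. After Lemma 5, the edges at $r$ are whole. Suppose $rt$ is one of them. If all edges of $G$ at $t$ have value 1, then $t$ is a hub and we delete $rt$.

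Otherwise move a small amount from $rt$ to an edge $tu\in E$ of value less than 1. Increase $b_u$ by one if $u$ is a hub, and make $u$ a hub of capacity 3 if it is not. The vector remains admissible. Applying Lemma 5 again makes $z(\delta(r))$ a strictly smaller integer, so the inequality is preserved. Repeat until $z(\delta(r))=0$. □

Fix these hubs and discard $r$. Give each hub the *credit* $c_h=\frac52(b_h-2)$, and give ordinary nodes no credit. Then

$$c(V)\le5\xi.\tag{3}$$

Choose an admissible $z$ with minimal support, and apply Lemma 5 to it. Call a hub *major* if its degree is at least 3.

**Lemma 7.** (a) *No hub has a corner, and no edge of the support joins two major hubs.*

(b) *No one-node atom has both a corner and a whole edge to a major hub.*

(c) *No two-node atom has corners on two different rings.*

*Proof.* A whole edge between major hubs could be deleted. To *round a ring up* (or *down*) at a corner, give the two half-edges of that corner the value 1 (or 0). Then give the other half-edges values 0 and 1 so that every other corner keeps total value 1. In the remaining cases we change the outer edges as follows.

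- If a hub has a corner, round its ring there, up if the hub has degree 2 and down otherwise.
- In (b), delete the edge from the atom $\{u\}$ to the hub, and round up at $u$.
- In (c), split the atom into one-node atoms $\{u\}$ and $\{v\}$, and round up at both.

Extend the new vector. It satisfies the degree constraints and has smaller support, so it violates the constraint of a small set. By (∗), a minimal such set $S$ is a union of atoms. By minimality, each of these atoms sends more than 1 to the rest of $S$. So both of its sides have an edge inside $S$.

By (R1), an atom in $S$ other than $\{u\}$ and $\{v\}$ therefore had no whole edge in $z$. It has two corners and at least two nodes. By (R1) again, $S$ does not consist of two such atoms. Hence $S$ contains $u$, say, and exactly one such atom $A'$, which receives both half-edges at $u$. Both corners of $A'$ lie on the ring of $u$. So the other side of the old atom of $u$ has no edge to $A'$, contrary to (R2). □

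The whole outer edges link the atoms and the hubs of degree 2 into cycles and paths. We call these *closed* and *open strands*. A closed strand spans a cycle of $G$. Each end of an open strand is a corner or a whole edge to a major hub, and that hub is not counted among the nodes of the strand. For any choice of one edge at each end, the strand has a Hamiltonian path between the two chosen edges.

**Lemma 8.** (a) *An open strand has at least two nodes, unless it joins two different major hubs. It has at least three if its ends are corners of different rings.*

(b) *A closed strand, or a cycle formed alternately by strands and half-edges, contains a hub or has at least five nodes.*

*Proof.* Part (a) follows from Lemma 7, (R1) and the simplicity of $G$. For (b), consider such a cycle on at most four ordinary nodes. It is a closed strand, one strand closed by a half-edge, or two strands joined by two half-edges. Its node set has cut value 0, at most 1, or at most 2, respectively. This contradicts admissibility or (R1). □

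## 4. A subgraph whose blocks pay for themselves

Define the *weight* of a 2-edge-connected subgraph $K$ of $G$ by

$$w(K)=|V(K)|+c(V(K))-4\gamma(K).$$

A pair of distinct nodes $u,v$ of $K$ is a *shortcut* if $G[V(K)]$ has a spanning subgraph with $|E(K)|-1$ edges that becomes 2-edge-connected when an edge $uv$ is added. The ends of any edge of $K$ form a shortcut. We call $K$ *flexible* if every three of its nodes include a shortcut. Cycles of length at most 5 are flexible.

**Theorem 1.** *$G$ has a spanning subgraph $F$ of minimum degree at least 2 in which every block $K$ satisfies $w(K)\ge1$ and the following.*

**(F1)** *If $w(K)<4$, then $K$ is flexible or is a cycle of length 6 or 7.*

**(F2)** *If $w(K)<3$ and a bridge of $F$ meets $K$ at $a$, then $a$ forms a shortcut with all but at most one of the other nodes of $K$.*

**(F3)** *If $w(K)<2$ and $K$ is not a triangle, then $K$ is a flexible component of $F$ with at least five nodes. Moreover, for any $X,X'\subseteq V(K)$ with $|X|,|X'|\ge2$ and $|X\cup X'|\ge3$, some shortcut has one node in $X$ and the other in $X'$.*

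On each ring choose one corner, its *fork*, and select the half-edges that get value 1 when the ring is rounded up there. Number the corners $0,\dots,\ell-1$ around the ring, with fork 0. Moving the fork from $i$ to $i+2$ replaces the selected half-edge $(i,i+1)$ by $(i+1,i+2)$.

Let $\Gamma$ be the possibly disconnected multigraph, with loops allowed, whose vertices are the corners and the major hubs. Its edges are the open strands and the selected half-edges. Forks have degree 3 and other corners have degree 2. We regard each closed strand as a further cycle component of $\Gamma$.

The *size* $s(K)$ of a block $K$ of $\Gamma$ counts the nodes and credits in its strands and major hubs, plus 1 for each fork in $K$ whose strand is a bridge. We choose the forks to minimize first the number of components of $\Gamma$, and then $\sum_K\max(0,7-s(K))$.

We divide $s(K)$ into *shares*. At each of its ends, a strand of $K$ gives $\frac12$ to a major hub. If the end is a fork or one of the two ring neighbours of a fork, it gives $\frac32$ to that fork. A major hub also keeps its own node and credit, and a fork whose strand is a bridge keeps its extra 1.

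By Lemma 8, the strands have enough nodes for this, with one exception: a two-node strand joining the two neighbours of a fork. In that case $K$ is a cycle with one fork and no hub, and we will not use shares for it. A fork gets at least $\frac92$ if all three of its edges are in $K$, and at least 3 otherwise.

**Lemma 9.** *Let $K$ be a block of $\Gamma$ that is a cycle, contains a fork and no hub, and has $s(K)\le6$. Then $K$ has exactly one fork, and the strand of that fork is a bridge. The strands of $K$ have five nodes in total, and these span a cycle of $G$.*

*Proof.* Let 0 be a fork in $K$, with the numbering chosen so that $(0,1)$ is in $K$.

Suppose $K$ has another fork $f$. By the shares, $K$ consists of two three-node strands joining two rings, and each fork has its own strand in $K$. Move the fork 0 to 2. This cannot join two components, so $(1,2)$ lies in a new block containing both forks. By the choice of the forks, that block has size 6 and is again of the same kind. It therefore consists of the strand joining 1 to $f$ and a strand joining 2 to the other ring neighbour of $f$.

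The new choice of forks is also optimal. We can repeat the argument, moving the two forks alternately in the same direction. This shows that strands join all corners of the two rings in cyclic order. But then, for the original forks, the remaining strands and selected half-edges form a path joining the two edges that leave $K$. This is impossible, as those edges are bridges.

So 0 is the only fork in $K$. Suppose some even corner lies outside $K$, and let $j$ be the first. Move the fork to $j$. The vertices of $K$ now carry a path from 0 to $j-1$, and possibly some cycles. Each such cycle would have at least five nodes by Lemma 8(b), and the path has at least two, so there are no cycles. The half-edge $(j-1,j)$ either joins two components or closes a larger block containing all strands of $K$. Both contradict the choice of the forks.

Hence all even corners lie in $K$, and so do their selected half-edges. Thus the whole ring lies in $K$, and the strand of the fork is a bridge. Since $s(K)\le6$, we have $\ell\in\{3,5\}$. If $\ell=3$, the strands of $K$ together with $(1,2)$ form an alternating cycle. If $\ell=5$, then $K$ has just two strands. By Lemma 8(b) they join 1 to 3 and 2 to 4, and they form an alternating cycle with $(1,2)$ and $(3,4)$. In both cases Lemma 8(b) gives exactly five nodes. □

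A *theta* consists of three internally disjoint paths between two vertices. A *figure eight* consists of two cycles sharing one vertex.

**Lemma 10.** *Let $K$ be a block of $\Gamma$ that is not a cycle and has $s(K)-4\gamma(K)<4$. Then $K$ is a component of $\Gamma$, and it is a theta or a figure eight. We have $s(K)\ge9$, and $s(K)\ge10$ if $K$ has no fork. Every fork in $K$ lies on a ring of length 3.*

*Proof.* Let $v$ be a fork or major hub in $K$, with degree $d$ in $\Gamma$ and $d_K$ in $K$. Let $\sigma(v)$ be its share minus $2(d_K-2)$. Then

$$s(K)-4\gamma(K)\ge\sum_v\sigma(v)-4.$$

A fork has $\sigma\ge\frac52$ if $d_K=3$, and $\sigma\ge3$ if $d_K=2$. A hub has $\sigma\ge\frac12(5d-3d_K)\ge d$. Call a cycle through a hub a *petal* if it has no other vertex of degree at least 3. A petal has at least two nodes besides the hub, so it adds a further 1 to $\sigma$. We must have $\sum\sigma<8$.

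With three or more such vertices, the sum is below 8 only for three forks with $d_K=3$, which parity excludes. With one vertex, there are $d_K/2$ petals and $\sigma\ge\frac52d-d_K$. This forces $d=d_K=4$ and gives $\sigma\ge6$.

Now suppose there are two such vertices. If their values of $d_K$ differ, the larger is at least 4 and its vertex has a petal. The sum is then at least $4+1+3$ or $5+1+\frac52$. If the values are equal, the sum is below 8 only when $d=d_K=3$ for both. This proves all but the last assertion.

Let 0 be a fork of the theta $K$, on a ring of length $\ell\ge5$. If corner 2 or $-2$ were outside $K$, moving the fork there would join two components. So $K$ contains the whole ring if $\ell=5$, and at least seven of its corners otherwise.

We now count differently. Give each corner half the nodes of its strand if the other end is a corner, and all but $\frac12$ if the other end is a hub. Every corner gets at least 1. The three paths of the theta leave the ring through three different strands, whose corners get at least $\frac32$ each.

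If $\ell=5$, the other two corners get at least 3 in total. Otherwise they would be joined by a two-node strand. Lemma 8(b) excludes this if they are adjacent, and (R2), applied to the corner between them, excludes it if they are not.

So the ring gets at least $\frac{15}2$ in all cases. The other vertex of degree 3 accounts for at least $\frac92$ if it is a fork, and at least 5 if it is a hub. Hence $s(K)\ge12$, a contradiction. □

**Lemma 11.** *Replace the strands of a block as in Lemma 10 by Hamiltonian paths, so as to obtain a 2-edge-connected subgraph of $G$. This subgraph is flexible. If its weight is less than 2, the pairs that are not shortcuts form no cycle of length 3 or 4.*

*Proof.* Let $A_1,A_2,\dots$ be the node sets of the three paths of the theta, or of the two cycles of the figure eight, omitting major hubs. Call $u\in A_i$ a *tip* if the nodes of $K$ are spanned by a cycle through all nodes outside $A_i$, together with a possibly trivial path from $u$ to that cycle. A tip of $A_i$ forms a shortcut with every node of $K$ outside $A_i$.

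If $K$ has no fork, it has credit at least 5 and hence at most six nodes. Each $A_i$ is then a path with at most three nodes, both of whose ends are tips. At most two nodes of $K$ are not tips.

Otherwise each $A_i$ starts at a corner of a ring of length 3. Let $e_{ij}$ be the half-edge of that ring between $A_i$ and $A_j$. There are two possibilities.

- All $A_i$ end at a second ring, with half-edges $f_{ij}$. Then $|A_i|\ge3$ and $\sum|A_i|\le11$.
- All $A_i$ end at a hub. Then $|A_i|\ge2$ and $\sum|A_i|\le8$.

In the first case, take a Hamiltonian path of $A_1$ from $e_{12}$ to $f_{12}$. Its final segment from $f_{13}$ to $f_{12}$ forms a cycle with $A_2$, $e_{23}$ and $A_3$. So the end of $e_{12}$ in $A_1$ is a tip, and by symmetry so is the end of every half-edge at $A_1$. If $e_{12}$ and $e_{13}$ meet $A_1$ at the same node, we can route the cycle through that node instead of using $e_{23}$. Then the second node of the path is a tip as well.

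In the second case the same argument applies, with the hub replacing the final segment. The node of $A_1$ at the hub end is also a tip, using the cycle through $e_{12}$, $e_{13}$ and the hub. So in both cases $A_i$ has at least $\min(3,|A_i|)$ tips, and again at most two nodes of $K$ are not tips.

Any three nodes therefore include a tip. They include a shortcut unless all three lie in one set, say $A_1$. Since $|A_1|\le5$, two of them are consecutive on a Hamiltonian path $P$ of $A_1$ as above, or are its two ends. Consecutive nodes form a shortcut, because $P$ extends to a spanning 2-edge-connected subgraph with $\gamma=2$. Only with two rings can $|A_1|=5$. In that case $P$ together with the ear $e_{12},A_2,f_{23},A_3,e_{13}$ shows that the ends of $P$ form a shortcut.

If the weight is less than 2, then $K$ has a fork and every $A_i$ has its least possible size. All nodes of the $A_i$ are then tips. So a pair that is not a shortcut lies within a single $A_i$, which has at most three nodes. Together with flexibility, this proves the last assertion. □

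*Proof of Theorem 1.* Replace the closed strands by spanning cycles. Replace the open strands, one at a time, by Hamiltonian paths. At a fork, the path starts at the end of one of the two selected half-edges, and the other half-edge meets it at some node. The resulting graph $F$ has minimum degree at least 2.

If the strand lies on a cycle of the current graph, choose the path to join the two edges of that cycle next to the strand. Contracting the cycle before or after the replacement gives the same graph, so its block remains a block with the same $\gamma$.

If the strand is a bridge, choose any path. A block containing a fork at its end receives the segment between the two half-edges, which has at least one node. If the segments at the two ends overlap, the two blocks merge and their values of $\gamma$ add. By Lemmas 9 and 10 and the shares, each of these blocks has $s-4\gamma\ge2$, so the merged block has weight at least 4.

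Every other block of $F$ comes from one block $K$ of $\Gamma$ and has weight at least $s(K)-4\gamma(K)$. Blocks that are not cycles are covered by Lemmas 10 and 11. For cycles there are three cases.

- A cycle of length $m$ containing a hub has weight at least $m-\frac32$. If this is below 3, then $m\le4$, and (F2) holds at every node.
- A cycle with no hub and no fork is a component of $F$, and has length at least 5 by Lemma 8(b).
- A cycle with a fork and no hub has length at least 6 by Lemma 9. If its length is 6, its only bridge meets it at a node $a$, and the other five nodes span a 5-cycle. The two neighbours of $a$ on the 6-cycle form shortcuts with $a$. So do their neighbours on the 5-cycle, which are ends of Hamiltonian paths from $a$. This gives at least four nodes, proving (F2).

Finally consider a block of weight less than 2 that is not a triangle. It is a component of $F$, and is a 5-cycle or is as in Lemma 11. In both cases the pairs that are not shortcuts form no cycle of length 3 or 4. If $|X\cup X'|=3$, every pair of this union has one node in $X$ and the other in $X'$. If $|X\cup X'|\ge4$, then $X$ and $X'$ contain disjoint pairs, and the four pairs between these form a 4-cycle. Either way one of the pairs is a shortcut, proving (F3). □

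## 5. Joining the blocks

The *parts* of $F$ are its blocks and the nodes lying in no block. A single node $v$ has weight $1+c_v$, so every part has weight at least 1. A union $Y$ of parts is *closed* if it meets each component of $F$ in a connected or empty set. In that case each component of $F-Y$ has at most one $F$-edge to $Y$. Since $F$ has minimum degree at least 2, it also contains a block. Thus every component of $G-Y$ has at least three nodes.

A *detour* from a nonempty closed set $Y$ is a sequence $e_0,K_1,e_1,\dots,K_k,e_k$, with $k\ge1$, of distinct edges and distinct parts outside $Y$. It must form a path from $Y$ back to $Y$ when the parts are contracted, and $Y\cup K_1\cup\dots\cup K_k$ must be closed. Its *weight* is $\sum w(K_i)$.

**Lemma 12.** *Let $Y$ be closed and let $D$ be a component of $G-Y$. Partition $\delta(D)$ into two nonempty classes. Then some detour through $D$ has its end edges in different classes. If the first class contains no edge of $F$, the end edge in that class can be prescribed.*

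*Proof.* Contract $Y$ and each part in $D$. The edges of $F$ meeting $D$ now form a forest. Extend it to a spanning tree of $D$ together with $Y$, rooted at $Y$. Any union of tree paths starting at $Y$ gives a closed set. Each subtree below $Y$ has one tree edge in $\delta(D)$; give the subtree the class of that edge.

If an edge of $\delta(D)$ meets a subtree of the other class, use that edge and the tree path from its end. Otherwise both classes occur among the subtrees. Since $D$ is connected, some edge joins subtrees of different classes. Use that edge and the two tree paths.

For the last assertion, choose the tree to contain no edge of the first class. □

Call a closed set $B$ *paid* if it spans a 2-edge-connected subgraph of weight at least 1. Every block of $F$ is paid.

**Lemma 13.** *The set $V$ is paid.*

*Proof.* Let $B$ be a maximal paid set containing a block, and suppose $B\ne V$. Adding a detour of weight $\omega$ from $B$, together with the edges of its parts, changes the weight of the subgraph by $\omega-4$. If the detour enters and leaves some part at a shortcut, we can save one edge, which adds 4 to the weight. Hence:

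(†) *Every detour from $B$ has weight less than 4 and uses no shortcut.*

**Claim.** *Let $K$ be a block outside $B$ that has weight less than 2, is not a triangle, and has a node $u$ adjacent to $B$. Let $U$ be the set of nodes of $K$ with a neighbour in $B$ or in a component of $G-B-K$ adjacent to $B$. Then $|U|\ge3$, any two nodes of $U-u$ form a shortcut, and $u$ is the only node of $K$ adjacent to $B$.*

By (F3), $K$ is a component of $F$, so $B\cup K$ is closed. By Lemma 12, for each $v\in U-u$ some detour enters $K$ at $u$ and leaves it at $v$. So $u,v$ is not a shortcut. The set $U$ separates $K\setminus U$ from $B$, so $|U|\ge3$ by Lemma 2(b). Flexibility now shows that any two nodes of $U-u$ form a shortcut. If one of them were adjacent to $B$, the same argument would apply to it in place of $u$, a contradiction. This proves the Claim.

Detours from $B$ exist by Lemma 12. Choose one with the largest number $k$ of parts. By (†), $k\le3$. Let $Y=B\cup K_1\cup\dots\cup K_k$. Below, a *component* means a component of $G-Y$, and we say that it *touches* the sets among $B,K_1,\dots,K_k$ adjacent to it.

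By Lemma 12 and the maximality of $k$, if $k\le2$ then each component touches only one of these sets. If $k=3$, each component touches only sets in $\{B,K_2\}$ or only sets in $\{K_1,K_3\}$. Since $G$ is 2-connected, no component touches only a single-node part.

**Case 1: $k=3$.** All three parts have weight less than 2. Call a part *narrow* if it is a single node or a triangle. Every pair of nodes of a triangle is a shortcut. So if $K_1$ is narrow, all its edges to $B\cup K_2$ meet one node of $K_1$, and likewise for $K_3$.

Suppose $K_1$ and $K_3$ are both narrow. By Lemma 2(b), both are single nodes and no component touches them. Each has two $F$-edges inside $Y$, and $F$ is a forest after $B$ and the parts are contracted. So, after reversing the detour if necessary, $F$ contains a path $B,K_1,K_3,K_2$.

The part $K_2$ is a block or has an $F$-edge to a component. Since $\{K_1,K_3\}$ cannot separate two nodes from $B$, the part $K_2$ is joined to $B$ directly or through a component. This gives a detour beginning $K_3,K_1,K_2$, so by maximality the connection is direct. As $K_2$ meets a bridge of $F$, it is narrow by (F3). Applying the previous paragraph to the new detour shows that $K_2$ is a single node touched by no component, a contradiction.

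We may thus assume that $K_1$ is not narrow. Let $u$ and $U$ be given by the Claim for $K_1$. The part $K_3$ also has only one node $u_3$ adjacent to $B$. Since $\{u,u_3\}$ does not separate $K_1-u$ from $B$, the part $K_2$ is joined to $B$ directly or through a component.

If $K_1$ is joined to $K_3$ directly or through a component, we obtain a detour visiting $K_2,K_1,K_3$ in this order. By maximality, both connections are then direct. By (†), $U-u$ cannot then contain distinct nodes adjacent to $K_2$ and $K_3$ respectively. In this situation $K_2$ and $K_3$ play symmetric roles. As $|U-u|\ge2$, we may in all cases assume that $K_1-u$ has no neighbour in $K_3$. Moreover, components touching $K_1$ touch nothing else.

Let $X$ be the set of nodes of $K_2$ adjacent to $K_1$. Let $X'$ be the set of nodes of $K_2$ with a neighbour in $B\cup K_3$ or in a component touching $B$. Both $X+u$ and $X'+u$ separate $K_1-u$ from $B$, so $|X|,|X'|\ge2$. By (†), $K_2$ is not a triangle, so it is a component of $F$ with at least five nodes. As $X\cup X'$ separates the rest of $K_2$ from $B$, we have $|X\cup X'|\ge3$.

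By (F3), some shortcut has one node in $X$ and the other in $X'$. A detour through $K_1$ and $K_2$ uses it, returning to $B$ directly, through $K_3$, or through a component by Lemma 12. This contradicts (†).

**Case 2: $k=2$.** Both parts have weight less than 3. Let $X$ and $X'$ be the sets of nodes of $K_2$ adjacent to $K_1$ and to $B$, respectively. By (†), no shortcut has one node in $X$ and the other in $X'$.

Suppose first that one of the parts, say $K_1$, is a single node. Its $F$-edges go to $B$ and to $K_2$. Since $B$ is closed, $K_2$ is not also a single node. Let $a\in K_2$ be the end of the $F$-edge from $K_1$. Since $X'\cup K_1$ separates $K_2\setminus X'$ from $B$, we have $|X'|\ge2$. By (F2), $X'=\{a,a'\}$, where $a'$ is the only node that does not form a shortcut with $a$. Hence $X\subseteq\{a,a'\}$ and $K_2$ has at least four nodes. Then $\{a,a'\}$ contradicts Lemma 2(b).

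So both parts are blocks, and we may assume $w(K_1)<2$. If $K_1$ were a triangle, (†) would make one of its nodes a cut node. Hence the Claim applies to $K_1$ and gives its unique node $u$ adjacent to $B$. Both $X+u$ and $X'+u$ separate $K_1-u$ from $B$, so $|X|,|X'|\ge2$.

The set $B\cup K_2$ is closed, so $X'$ contains no shortcut. In particular, $K_2$ is not a triangle, and $|X\cup X'|\ge3$ by Lemma 2(b). Two nodes of $X'$ and a third node of $X\cup X'$ include no shortcut. So $K_2$ is a 6-cycle by (F1), and $X\cup X'$ consists of three alternate nodes of it. Any two of these are the ends in $K_2$ of a detour through $K_1$ and $K_2$. We finish this case together with the next.

**Case 3: $k=1$.** A single node $K_1$ would have an $F$-edge to a component, so $K_1$ is a block. At least two of its nodes are adjacent to $B$, and at least three if $K_1$ is not a triangle. These nodes include no shortcut. By (F1), $K_1$ is a cycle of length 6 or 7, and exactly three pairwise nonconsecutive nodes of it are adjacent to $B$.

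**Cases 2 and 3, concluded.** We have a cycle $K=v_1\cdots v_m$ with $m\in\{6,7\}$ and three *terminals* $v_1,v_3,v_5$. Any two terminals are the ends in $K$ of a detour through all parts of $Y\setminus B$. Its weight $\omega$ is at least 3 unless $k=1$ and $m=6$. The other nodes of $K$ form three *gaps*. They have neighbours only in $K$ and in components touching only $K$.

No edge joins two different gaps. Up to symmetry, such an edge is $v_2v_4$, or $m=7$ and it is $v_2v_6$ or $v_2v_7$. It would give a shortcut between terminals through the respective path

$$v_3v_2v_4v_5\cdots v_mv_1,\qquad v_1v_7v_6v_2v_3v_4v_5,\qquad v_1v_2v_7v_6v_5v_4v_3.$$

The edges meeting a gap of $j\le2$ nodes have total value at least $j+1$. Hence

$$x(E[V(K)])\ge m-x(\text{edges from the gaps to }V\setminus V(K)).\tag{4}$$

By Lemma 2(c), some gap node $y$ has a neighbour in a component $D$. By 2-connectivity and Lemma 12, there is a detour $Q$ through $D$ from $y$ to another node $y'$ of $K$.

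Add to $B$ the detour whose ends are the two terminals bounding the gap of $y$, and then add $Q$. One edge of $K$ can now be deleted: $yy'$ if $y'$ is in the same gap, and an edge from $y$ to a terminal otherwise. The weight changes by $\omega+w(Q)-4$, which must be negative. Thus $k=1$, $m=6$, and every such $Q$ consists of one part $K'$ of weight less than 2.

No component of $G-Y-K'$ is adjacent to both $K'$ and $K$, since Lemma 12 would then lengthen $Q$. So all edges between $D$ and $K$ meet $K'$, and $K'$ is a block, as in Case 3.

Let $Z$ and $Z'$ be the sets of nodes of $K'$ adjacent to $y$ and to $K-y$, respectively. No shortcut has one node in $Z$ and the other in $Z'$, since it would save a further edge. So $K'$ is not a triangle, as $G$ has no cut node. By Lemma 2(b), $|Z'|\ge2$ and $|Z\cup Z'|\ge3$. Now (F3) gives $|Z|=1$. Also, by flexibility, some detour from $K$ through $K'$ alone uses a shortcut.

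If the gaps have neighbours in two different components, add $K$ to $B$, and then add the two corresponding blocks through their shortcuts. The weight changes by at least $-2+1+1=0$, a contradiction.

If two gap nodes, say $v_2$ and $v_4$, have neighbours in $K'$, add the ear $B,v_3,v_2,K',v_4,v_5,v_6,v_1,B$. The weight changes by at least $6+1-4>0$, again a contradiction.

So exactly one edge goes from the gaps to $V\setminus V(K)$. As $x\le1$, inequality (4) gives $x(E[V(K)])\ge5>\frac45\cdot6$. This contradicts Lemma 2(c). □

## 6. The bound on the integrality gap

**Theorem 2.** *Every bridgeless connected multigraph $G$ with at least three nodes has a 2-edge-connected spanning subgraph with at most $\frac54OPT_{LP}(G)-\frac34$ edges.*

*Proof.* It suffices to prove (2). In a smallest counterexample, Lemma 13 and (3) give a 2-edge-connected spanning subgraph $H$ with $4\gamma(H)\le n+5\xi-1$. Hence

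$$|E(H)|=n-1+\gamma(H)\le\tfrac54(n+\xi)-\tfrac54=\tfrac54x(E)-\tfrac54,$$

a contradiction. □

Combining Theorem 2 with the examples of [5] gives the following.

**Corollary 1.** *The integrality gap of 2EC over all unweighted bridgeless multigraphs satisfies $\frac87\le\alpha^{2EC}\le\frac54$.*

As in [5], let $OPT(G,\Omega)$ and $OPT_{LP}(G,\Omega)$ denote the two optima when the edges of $\Omega\subseteq E$ are obliged to have value 1. The next corollary is an analogue, for all degrees, of the bound proved there for cubic graphs.

**Corollary 2.** *If $G$ is a bridgeless connected multigraph with at least three nodes and $\Omega\subseteq E$, then*

$$OPT(G,\Omega)\le\tfrac54OPT_{LP}(G,\Omega)+\tfrac14|\Omega|-\tfrac34.$$

*Proof.* Subdivide each edge of $\Omega$ once. The new graph has optima $OPT(G,\Omega)+|\Omega|$ and $OPT_{LP}(G,\Omega)+|\Omega|$. Apply Theorem 2. □

**Corollary 3.** *For $k\ge2$, every $k$-regular $k$-edge-connected multigraph with $n\ge3$ nodes has a 2-edge-connected spanning subgraph with at most $(5n-3)/4$ edges.*

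*Proof.* The vector with all entries $2/k$ is feasible for $LP(G)$ and has value $n$. □

It remains open whether $\alpha^{2EC}=\frac87$, as the computations in [5] suggest.
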